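# Nearly Matching Exponential Bounds for Lipschitz Selections of Solutions of Stochastic Generalized Equations with Convex-Valued Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic generalized equation in Euclidean $\mathbb R^n$ whose defining mapping has, near zero, a $\kappa$-Lipschitz inverse with nonempty compact convex values. The probability measure is changed so that the expectation moves by a uniformly small $\ell$-Lipschitz function, where $\kappa\ell\le\lambda<1$. The solution sets then move in Hausdorff distance at a rate independent of $n$. We ask how stably a single solution can be chosen. For every fixed $\lambda\in(0,1)$, the best Lipschitz constant of such a choice is, in the worst case, $\kappa\exp(n^{1+o(1)})$. We give an example that forces exponential growth in $n$ and a general construction with constant $\kappa\exp(O_\lambda(n\log^2(n+1)))$. The bounds are applied to the worst-case effect of one observation on exact sample average solutions.

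## 1. Introduction

This paper concerns the stochastic generalized equation (SGE)
$$0\in\Psi_P(x):=\mathbb E_P[F(x,\xi)]+\mathcal G(x).\tag{1}$$
Here $F:\mathbb R^n\times\Xi\to\mathbb R^m$ is continuous, $P$ is a probability measure on a subset $\Xi$ of a Euclidean space, and $\mathcal G:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph. Replacing $P$ by another measure $Q$ gives
$$0\in\mathbb E_Q[F(x,\xi)]+\mathcal G(x).\tag{2}$$
We write $S(Q)$ for the set of solutions of (2) in a fixed compact convex set $\mathcal X$.

Liu, Römisch, and Xu [1] estimated the deviation of $S(Q)$ from $S(P)$ by a pseudometric $\mathcal D(Q,P)$. Liu, Zhang, Lin, and Zhang [2] estimated the Hausdorff distance, assuming that $\Psi_P$ is metrically regular and $\Psi_P^{-1}$ is convex-valued. They apply Brouwer's theorem separately for each $Q$, so the solutions obtained for different measures are unrelated. A user of the model, however, reports one solution for each measure. This raises the following question.

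*How large must the Lipschitz constant of a rule $Q\mapsto x(Q)\in S(Q)$ be?*

We study the regime in which the sets are known to behave well. Suppose that $\Psi_P^{-1}$ is $\kappa$-Lipschitz and the perturbation is $\ell$-Lipschitz in $x$, with $\kappa\ell\le\lambda<1$. Then $S(Q)$ is the fixed point set of a convex-valued contraction, and the results of Nadler [3] and Lim [4] give
$$\mathbb H(S(Q),S(Q'))\le\frac{\kappa}{1-\lambda}\,\mathcal D(Q,Q').\tag{3}$$
Ricceri [5] proved that such fixed point sets are absolute retracts. Rybiński [6] selected fixed points continuously in a parameter, and Dontchev [7] obtained continuous calm solutions of perturbed generalized equations. Roubal [8] recently gave estimates at a fixed base point for inverses with acyclic values. These results do not give a Lipschitz rule.

The classical tool for Lipschitz selection is the Steiner point [9, Chapter 9]. Its constant is of order $\sqrt n$, which is optimal for selection from compact convex sets [10]. It yields a rule with constant $2\kappa\sqrt n$ when $\lambda\le1/(2\sqrt n)$. For fixed $\lambda$ and large $n$, it no longer guarantees a contraction.

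We show that the true growth for fixed $\lambda$ is much faster than $\sqrt n$. Let $\kappa\Lambda(n,\lambda)$ be the best constant that can be guaranteed under Assumption 4 below. Then
$$\tfrac13\bigl(2^{\lfloor c\lambda^6n\rfloor}-2\bigr)\ \le\ \Lambda(n,\lambda)\ \le\ \exp\bigl(C_\lambda\,n\log^2(n+1)\bigr),\qquad 0<\lambda<1,\tag{4}$$
where $c>0$ is absolute. Thus exponential growth is unavoidable for every fixed $\lambda>0$, although (3) is free of dimension.

Section 2 collects the tools. Section 3.1 proves the upper bound in (4), and Section 3.2 independently proves the lower bound. Section 4 treats sample average approximation (SAA).

## 2. Preliminaries

*2.1. Notation.* Vectors carry the Euclidean norm and matrices the Frobenius norm, unless the operator norm is specified. The closed unit ball is $\mathcal B$, and $\mathcal B(x,r)=x+r\mathcal B$. We write $d(x,K)$ for the distance to a set, $\mathbb H$ for the Hausdorff distance, and $\Pi_K$ for the projection onto a closed convex set. The family of nonempty compact convex subsets of $\mathbb R^n$ is $\mathcal K_n$. We identify $\mathbb C$ with $\mathbb R^2$, and $\nabla f$ denotes a gradient or Jacobian matrix.

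*2.2. Some Basic Results on Contractions and Convex Sets.* Let $\mathcal C_\nu$ be the set of $\nu$-Lipschitz mappings $T:\mathbb R^n\to\mathcal K_n$ with bounded range. Put
$$\Delta(T,T')=\sup_x\mathbb H(T(x),T'(x)),\qquad g(x,T)=d(x,T(x)).$$
Pairs $(x,T)$ carry the metric $\|x-x'\|+\Delta(T,T')$. For $\nu<1$, the function $g$ is 2-Lipschitz, the set $\operatorname{Fix}T=\{x:x\in T(x)\}$ is nonempty and compact, and [3, 4]
$$d(x,\operatorname{Fix}T)\le\frac{g(x,T)}{1-\nu},\qquad \mathbb H(\operatorname{Fix}T,\operatorname{Fix}T')\le\frac{\Delta(T,T')}{1-\nu}.\tag{5}$$

The next fact is standard; compare [9, Section 9.4].

**Lemma 1.** *For $\vartheta>1$, the mapping $(x,r,K)\mapsto K\cap\mathcal B(x,r)$ is Lipschitz on the set where $K\in\mathcal K_n$ and $r\ge\vartheta\,d(x,K)$. Its constant depends only on $\vartheta$.*

*Proof.* By translating each triple, we may take both centers to be $0$. Let $h=\mathbb H(K,K')+|r-r'|>0$ and $y\in K\cap r\mathcal B$. The point $y'=\Pi_{K'}y$ satisfies $\|y'-y\|\le h$ and $\|y'\|\le r'+h$. Move $y'$ toward $\Pi_{K'}0$ by the fraction $h/(h+(1-1/\vartheta)r')$ of the way. The resulting point belongs to $K'\cap r'\mathcal B$ and is within $2h/(1-1/\vartheta)$ of $y'$. ∎

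Let $\sigma_K$ be the support function of $K\in\mathcal K_n$, and let $du$ be normalized measure on the unit sphere. Define the Steiner point and an associated matrix by
$$\operatorname{st}(K)=\int\nabla\sigma_K(u)\,du,\qquad \Sigma(K)=\int\nabla\sigma_K(u)\,u^T\,du.$$

**Lemma 2.** *The mappings $\operatorname{st}$ and $\Sigma$ are Lipschitz with constants $\sqrt n$ and $2n$. The matrix $\Sigma(K)$ is symmetric,*
$$\operatorname{st}(K)+\Sigma(K)\mathcal B\subset K,\tag{6}$$
*and its largest eigenvalue lies between $\operatorname{diam}K/(2n^2)$ and $\operatorname{diam}K/2$.*

*Proof.* Gaussian integration by parts and homogeneity give
$$\operatorname{st}(K)=n\int\sigma_K(u)u\,du,\qquad \Sigma(K)=\int\sigma_K(u)\bigl((n+1)uu^T-I\bigr)du.$$
Symmetry and the Lipschitz bounds follow, because $|\sigma_K-\sigma_{K'}|\le\mathbb H(K,K')$ on the sphere and $\int|u_1|\,du\le n^{-1/2}$.

For $e\in\mathcal B$, the function $1+\langle u,e\rangle$ is a probability density. Since $\nabla\sigma_K(u)\in K$ almost everywhere, this proves (6), and with it the upper eigenvalue bound. The lower bound follows from
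$$\operatorname{tr}\Sigma(K)=\int\sigma_K\,du\ge\tfrac12\operatorname{diam}K\int|u_1|\,du\ge\frac{\operatorname{diam}K}{2n}.\qquad ∎$$

We also use two classical facts about Lipschitz mappings on a planar disk $\Omega$. The first is Stokes' formula $\int_\Omega d\phi\wedge d\psi=\int_{\partial\Omega}\phi\,d\psi$. The second is weak continuity of the Jacobian [11, Chapter 8]: if $f_k:\Omega\to\mathbb R^2$ have a common Lipschitz constant and converge uniformly to $f$, then $\int_\Omega\det\nabla f_k\to\int_\Omega\det\nabla f$.

*2.3. Pseudometric and Solution Rules.* We consider only measures for which the expectations in (2) exist. As in [2], put
$$h_Q(x)=\mathbb E_P[F(x,\xi)]-\mathbb E_Q[F(x,\xi)],\qquad \mathcal D(Q,Q')=\sup_{x\in\mathcal X}\|h_Q(x)-h_{Q'}(x)\|.$$
Let $\mathcal P(\eta,\ell)$ be the set of measures $Q$ such that $\mathcal D(Q,P)\le\eta$ and $h_Q$ is $\ell$-Lipschitz on $\mathcal X$.

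*Definition 3.* A *solution rule with constant $L$* on a set of measures assigns to each $Q$ in that set a point $x(Q)\in S(Q)$, in such a way that $\|x(Q)-x(Q')\|\le L\,\mathcal D(Q,Q')$.

## 3. Main Results

Fix $\lambda\in(0,1)$.

**Assumption 4.** The numbers $\kappa,\eta>0$ and $\ell\ge0$ satisfy the following.

(a) For $\|q\|\le\eta$, the set $\Psi_P^{-1}(q)$ is a nonempty closed convex subset of $\mathcal X$.

(b) The mapping $\Psi_P^{-1}$ is $\kappa$-Lipschitz on $\eta\mathcal B$, and $\kappa\ell\le\lambda$.

*Remark 5.* The conditions on $\Psi_P^{-1}$ follow from hypotheses of the kind used in [2, Theorem 8(iii)]. Suppose that $\Psi_P$ has closed graph and convex-valued inverse, and that $\emptyset\ne\Psi_P^{-1}(0)\subset\operatorname{int}\mathcal X$. Suppose also that the metric regularity inequality $d(x,\Psi_P^{-1}(q))\le\kappa\,d(q,\Psi_P(x))$ holds near every point of $S(P)\times\{0\}$.

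By compactness, it holds for all small $q$ and all $x$ in a compact neighborhood $U\subset\mathcal X$ of $S(P)$. For small $q$, the convex set $\Psi_P^{-1}(q)$ meets $U$ and misses $\partial U$, so it lies in $U$. This gives (a) and the Lipschitz bound in (b).

Under Assumption 4, the mapping $T_Q(x)=\Psi_P^{-1}(h_Q(\Pi_{\mathcal X}x))$ belongs to $\mathcal C_\lambda$ for $Q\in\mathcal P(\eta,\ell)$. Moreover,
$$\operatorname{Fix}T_Q=S(Q),\qquad \Delta(T_Q,T_{Q'})\le\kappa\,\mathcal D(Q,Q').\tag{7}$$
Together with (5), this proves (3).

We define $\Lambda(n,\lambda)$ as the infimum of the numbers $\Lambda$ such that every SGE in $\mathbb R^n$ satisfying Assumption 4, with any $m$, has a solution rule with constant $\kappa\Lambda$ on $\mathcal P(\eta,\ell)$.

### 3.1. Existence of a Lipschitz Solution Rule

In this subsection, $C$ denotes constants depending only on $\lambda$.

Induction on the dimension of the values is familiar in Lipschitz selection theory; see [12]. Here we must lower the dimension without losing the contraction property. We do so by intersecting the values with a degenerate ellipsoid.

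Let $0<\beta\le1/8$. For a symmetric matrix $A$ with largest eigenvalue $a\ge0$, set
$$W(A)=\beta\bigl(aI-(2A-aI)_+\bigr)\mathcal B,$$
where $(\cdot)_+$ is projection onto the positive semidefinite cone. The semiaxis corresponding to an eigenvalue $s$ has length $\beta\min\{a,2(a-s)\}$. Hence $W(A)\subset\beta a\mathcal B$, and $W(A)$ is orthogonal to every eigenvector belonging to $a$. Since $(\cdot)_+$ is nonexpansive, $W$ is $\sqrt n$-Lipschitz.

**Lemma 6.** *Suppose that $K\in\mathcal K_n$ and $A\mathcal B\subset K+\beta^2a\mathcal B$. Then $K\cap W(A)\neq\emptyset$, and*
$$d(y,K\cap W(A))\le\frac{d(y,K)}{1-4\beta}\qquad\text{for }y\in W(A).\tag{8}$$
*If $(K',A')$ also satisfies the hypothesis, then*
$$\mathbb H\bigl(K\cap W(A),K'\cap W(A')\bigr)\le\frac{\mathbb H(K,K')}{1-4\beta}+3\sqrt n\,\|A-A'\|.\tag{9}$$

*Proof.* Write $W=W(A)$. If $a=0$, then $W=\{0\}\subset K$ and (8) is trivial. Otherwise rescale so that $a=1$. Let $V$ be the span of the eigenvectors with eigenvalue greater than $1/2$. The subscripts $V$ and $\perp$ denote components in $V$ and $V^\perp$.

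Take $y\in W\setminus K$ and write $p=\Pi_Ky=y-hu$, where $h=d(y,K)$ and $\|u\|=1$. The functional $\langle u,\cdot\rangle$ attains its maximum over $K$ at $p$, and $V\cap\frac12\mathcal B\subset K+\beta^2\mathcal B$. Therefore
$$\tfrac12\|u_V\|-\beta^2\le\langle u,p\rangle\le\langle u,y\rangle\le\beta.$$
In particular, $\|u_V\|\le3\beta$. Also $\langle u_V,p_V\rangle\le\langle u_V,y_V\rangle\le\beta\|u_V\|$, so $\langle u_\perp,p_\perp\rangle\ge-\beta^2$. As $y_\perp=p_\perp+hu_\perp$, we obtain
$$\|p_\perp\|^2\le\|y_\perp\|^2+2h\beta^2.$$
The gauge $\gamma$ of $W$ satisfies $\gamma(v+w)^2=\gamma(v)^2+\|w\|^2/\beta^2$ for $v\in V$ and $w\in V^\perp$. Thus
$$y_V+p_\perp\in(1+h)W\subset W+\beta h\mathcal B.$$
This point is within $h\|u_V\|\le3\beta h$ of $p$, so $d(p,W)\le4\beta h$.

Consequently, $y_1=\Pi_Wp$ satisfies $\|y_1-y\|\le h$ and $d(y_1,K)\le4\beta h$. Repeating these alternating projections gives a limit in $K\cap W$ within $h/(1-4\beta)$ of $y$. This proves (8).

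For (9), project a point of $K\cap W(A)$ onto $W(A')$ and apply (8) to $(K',A')$. Then exchange the two pairs. ∎

**Theorem 7.** *There is a mapping $R:\mathbb R^n\times\mathcal C_\lambda\to\mathbb R^n$ with Lipschitz constant at most $\exp(Cn\log^2(n+1))$ such that*
$$R(x,T)\in\operatorname{Fix}T,\qquad \|R(x,T)-x\|\le Cg(x,T).$$
*Consequently, under Assumption 4, for each $\bar x\in S(P)$ there is a solution rule on $\mathcal P(\eta,\ell)$ with constant $\kappa\exp(Cn\log^2(n+1))$ that also satisfies*
$$\|x(Q)-\bar x\|\le C\kappa\,\mathcal D(Q,P).$$

*Proof.* The second assertion follows from the first and (7), with $x(Q)=R(\bar x,T_Q)$.

For the first, put
$$\mu=\frac{1+\lambda}2,\qquad\beta=\frac{1-\lambda}{16n},\qquad\theta=\theta_0n^{-4}.$$
The number $\theta_0\le(1-\mu)/8$ will be chosen in Step 3, depending only on $\lambda$. Until then, the constants $C$ do not depend on $\theta_0$. Note that
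$$\lambda(1-4\beta)^{-n}\le\mu.\tag{10}$$

*Step 1: reducing the residual.* Let $\vartheta=2/(1+\mu)$. For $T\in\mathcal C_\mu$, the point
$$p=\operatorname{st}\bigl(T(x)\cap\mathcal B(x,\vartheta g(x,T))\bigr)$$
satisfies $\|p-x\|\le\vartheta g(x,T)$ and $g(p,T)\le\vartheta\mu\,g(x,T)$, where $\vartheta\mu<1$. By Lemmas 1 and 2, it is a $Cn$-Lipschitz function of $(x,T)$. Iterating at most $C\log(1/\theta)$ times gives a mapping $J$ with
$$\|J(x,T)-x\|\le Cg(x,T),\qquad g(J(x,T),T)\le\theta g(x,T),\tag{11}$$
and with Lipschitz constant at most $(Cn)^{C\log(1/\theta)}$.

*Step 2: moving to the center of an ellipsoid.* Given $(x,T)\in\mathbb R^n\times\mathcal C_\mu$, let $H=\operatorname{conv}\operatorname{Fix}T$ and define
$$x_1=\operatorname{st}\bigl(H\cap\mathcal B(x,2d(x,H))\bigr),\qquad t=g(x_1,T),$$
$$x_2=J(x_1,T),\qquad K=(T(x_2)-x_2)\cap t\mathcal B.$$
By (5), both $\|x_1-x\|$ and $t$ are at most $Cg(x,T)$. Since $x_1\in H$, we also have $t\le2\operatorname{diam}\operatorname{Fix}T$.

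Hence some fixed point $w$ satisfies $\|w-x_2\|\ge t/4$. As $d(w,T(x_2))\le\mu\|w-x_2\|$, the set $T(x_2)-x_2$ contains a vector of norm at least $(1-\mu)t/4$. By (11), it also contains one of norm at most $\theta t$. Convexity gives $\operatorname{diam}K\ge(1-\mu)t/8$.

Put
$$v=\operatorname{st}(K),\qquad A=\theta\Sigma(K),\qquad x'=J(x_2,T+\theta v).$$
By Lemma 2, the largest eigenvalue $a$ of $A$ satisfies
$$\theta t/(Cn^2)\le a\le\theta t.\tag{12}$$
Since $g(x_2,T+\theta v)\le2\theta t$, (11) yields
$$\|x'-x_2\|\le C\theta t,\qquad d(x'-\theta v,T(x'))\le2\theta^2t.$$
For $k\in K$ we have $x_2+k\in T(x_2)$, so $d(x'-\theta v+k,T(x'))\le C\theta t$. Take the convex combination of $x'-\theta v$ and $x'-\theta v+k$ with weights $1-\theta$ and $\theta$. This gives $d(x'+\theta(k-v),T(x'))\le C\theta^2t$. By (6) and (12),
$$A\mathcal B\subset T(x')-x'+C\theta n^2a\,\mathcal B.\tag{13}$$
Moreover, for some $C_0$ depending only on $\lambda$,
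$$\|x'-x\|\le C_0\,g(x,T).\tag{14}$$

*Step 3: lowering the dimension.* Put $r=\beta^2a/2$ and
$$T'(y)=T\bigl(\Pi_{\mathcal B(x',r)}y\bigr)\cap\bigl(x'+W(A)\bigr).$$
If $\theta_0$ is small, (13) shows that Lemma 6 applies to $T(y)-x'$ for every $y\in\mathcal B(x',r)$. By (9), $T'\in\mathcal C_{\nu/(1-4\beta)}$ whenever $T\in\mathcal C_\nu$ with $\nu\le\mu$. By (8) and (13), $g(x',T')\le C\theta n^2a$. Since $a\le Cg(x,T)$ and $\theta n^2\le C\theta_0\beta^2$, we can fix $\theta_0$ so that also
$$g(x',T')\le\tfrac12g(x,T),\qquad 2C_0\,g(x',T')\le r.\tag{15}$$
By construction, every fixed point of $T'$ in $\mathcal B(x',r)$ is a fixed point of $T$.

The mapping $(x,T)\mapsto(x',T')$ uses $J$ twice and a bounded number of other operations. By (5), Lemmas 1 and 2, and (9), the latter have Lipschitz constants polynomial in $n$. The whole mapping therefore has constant at most $\exp(C\log^2(n+1))$.

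Suppose that $x$ and all values of $T$ lie in an affine subspace $E$. Then $x_1,x_2,x'\in E$ and $A\mathcal B\subset\theta(K-v)\subset E-E$. If $a>0$, an eigenvector $e$ belonging to $a$ is parallel to $E$ and orthogonal to $W(A)$. So $x'$ and all values of $T'$ lie in $E\cap(x'+e^\perp)$, which has smaller dimension than $E$. If $a=0$, then $T'\equiv\{x'\}$.

*Step 4: iteration.* Start with $(x^0,T^0)=(x,T)\in\mathbb R^n\times\mathcal C_\lambda$ and apply this mapping $n$ times, as (10) permits. Denote the resulting pairs by $(x^j,T^j)$ and the radii by $r_j$. Then $T^n\equiv\{x^n\}$. By (14) and (15),
$$\|x^n-x^j\|\le2C_0\,g(x^j,T^j)\qquad(0\le j\le n),$$
and the right side is at most $r_j$ for $j\ge1$. Backward induction gives $x^n\in\operatorname{Fix}T^j$ for every $j$. Thus $R(x,T)=x^n$ has the required properties. ∎

### 3.2. An Exponential Lower Bound

We first construct a 1-Lipschitz convex-valued mapping of the plane whose graph forces surfaces to have large area. The construction uses the kinematics of a vehicle pulling a chain of trailers, a standard model in nonholonomic control [13].

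**Lemma 8.** *Let $M\ge3$ be an integer and $d=2M^3$. There are a 1-Lipschitz mapping $K:\mathbb R^2\to\mathcal K_d$, with values in $\mathcal B$ and $2\pi$-periodic in each variable, and smooth mappings $U_1,U_2:\mathbb R^2\to\mathcal B\subset\mathbb R^d$, such that*
$$\Bigl|\bigl\langle\partial_1U_1(z)+\partial_2U_2(z),\,y\bigr\rangle-\frac{\sqrt M}{20}\Bigr|\le1\qquad\text{for all }z\in\mathbb R^2,\ y\in K(z).\tag{16}$$

*Proof.* Write $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $e^\perp(\varphi)=(-\sin\varphi,\cos\varphi)$. Let $\chi_1,\dots,\chi_M$ be the piecewise linear hat functions on $\mathbb R/2\pi\mathbb Z$ with nodes $2\pi k/M$. They sum to 1, and the vector $(\chi_k)_k$ has norm at most 1 and is $M$-Lipschitz.

Choose $\nu_k\in M^{-1}\mathbb Z^2$ within $1/M$ of $e^\perp(2\pi k/M)$. Then $1/2\le\|\nu_k\|\le2$, and
$$\chi_k(\varphi)\ne0\quad\Longrightarrow\quad\|\nu_k-e^\perp(\varphi)\|\le8/M.\tag{17}$$
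For $1\le j\le M^2$, put $\rho_j=M^{-4(M^2+1-j)}$. Given $z\in\mathbb R^2$ and angles $\varphi=(\varphi_j)_j$, define the trailer positions by
$$z^0=z,\qquad z^j=z^{j-1}-M\rho_j\,e(\varphi_j).$$
Define $Y(z,\varphi)\in\mathbb C^{M^3}=\mathbb R^d$ by
$$Y_{kj}(z,\varphi)=\frac{\rho_j}{10}\,\chi_k(\varphi_j)\exp\bigl(\mathrm i\langle\nu_k,z^{j-1}\rangle/\rho_j\bigr).$$
Let $K(z)$ be the convex hull of all the points $Y(z,\varphi)$. It is compact and lies in $\mathcal B$. It is periodic in $z$ because $\nu_k/\rho_j\in\mathbb Z^2$.

*The Lipschitz bound.* Move $z$ along a segment at unit speed. Starting from arbitrary angles, solve successively the differential equations
$$M\rho_j\dot\varphi_j=c_j,\qquad c_j:=\langle\dot z^{j-1},e^\perp(\varphi_j)\rangle.$$
Then $\dot z^j=\dot z^{j-1}-c_je^\perp(\varphi_j)$, so $\|\dot z^j\|^2=\|\dot z^{j-1}\|^2-c_j^2$. It follows that
$$\|\dot z^j\|\le1,\qquad\sum_jc_j^2\le1.$$
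By (17), almost everywhere along the motion,
$$\|(\dot Y_{kj})_k\|\le\frac1{10}\Bigl(M\rho_j|\dot\varphi_j|+|c_j|+\frac8M\Bigr)=\frac1{10}\Bigl(2|c_j|+\frac8M\Bigr).$$
There are $M^2$ indices $j$, so $\|\dot Y\|\le(2+8)/10=1$. Thus each $Y(z,\varphi)$ is within $\|z-z'\|$ of some $Y(z',\varphi')$. Passing to convex hulls shows that $K$ is 1-Lipschitz.

*The estimate* (16). For $r=1,2$, set
$$(U_r)_{kj}(z)=\frac1{2M^{3/2}}\,\frac{(\nu_k)_r}{\mathrm i\|\nu_k\|^2}\exp\bigl(\mathrm i\langle\nu_k,z\rangle/\rho_j\bigr).$$
Then $\|U_r\|\le1$, and
$$\bigl\langle\partial_1U_1(z)+\partial_2U_2(z),Y(z,\varphi)\bigr\rangle=\frac1{20M^{3/2}}\sum_{j,k}\chi_k(\varphi_j)\cos\frac{\langle\nu_k,z-z^{j-1}\rangle}{\rho_j}.$$
Since $\|z-z^{j-1}\|\le2M^{-3}\rho_j$, each cosine is within $8M^{-6}$ of 1. Also $\sum_{j,k}\chi_k(\varphi_j)=M^2$. This proves (16) at the points $Y(z,\varphi)$, and hence on their convex hull. ∎

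We now use this mapping repeatedly, each time at a much smaller scale and near a point where the area is already large. Repeated magnification at points of large stretch is an idea known from the work of Burago and Kleiner [14].

**Theorem 9.** *Let $0<\lambda<1$, $M=\lceil(7680/\lambda)^2\rceil$, $d=2M^3$, and $n\ge d$. There is an SGE in $\mathbb R^n$ with $\mathcal X=\mathcal B$ and compact $\Xi$ that has the following properties.*

(i) *Assumption 4 holds with $\kappa=3$, $\ell=\lambda/3$, and $\eta=1$. Each $F(\cdot,\xi)$ is smooth, and every Dirac measure $\delta_\xi$ belongs to $\mathcal P(1,\ell)$.*

(ii) *For every $\eta'>0$, any solution rule on the Dirac measures in $\mathcal P(\eta',\ell)$ has constant*
$$L\ge2^{\lfloor n/d\rfloor}-2.$$

*Proof.* Put $b=\lfloor n/d\rfloor$, $\tau=\lambda/6$, and $\alpha=\sqrt M/20$. Then $\alpha\tau\ge64$. Take $K,U_1,U_2$ from Lemma 8.

*Step 1: the equation.* For $w\in\mathbb C^2$, define
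$$\Phi_0(w)=\min\{|w_1|,|w_2|\}\,K(\arg w_1,\arg w_2),$$
with value $\{0\}$ when the minimum is zero. Let $\rho\le\rho'$ be these minima for two points $w,w'$. If $\rho>0$, choose corresponding arguments differing by at most $\pi$. Then
$$\mathbb H(\Phi_0(w),\Phi_0(w'))\le(\rho'-\rho)+\rho\|\arg w-\arg w'\|\le(1+\pi/2)\|w-w'\|.$$
If $\rho=0$, the distance is at most $\rho'\le\|w-w'\|$. Thus $\Phi_0$ is 3-Lipschitz.

Write $x\in\mathbb R^n$ as $b$ blocks $y_1,\dots,y_b\in\mathbb R^d$ followed by any remaining coordinates. For $q\in(\mathbb C^2)^b=\mathbb R^{4b}$, put
$$\Phi(q)=\Phi_0(q_1)\times\dots\times\Phi_0(q_b)\times\{0\},\qquad\mathcal G=\Phi^{-1}.$$
The mapping $\Phi$ is 3-Lipschitz with compact convex values, and $\Phi(q)\subset\|q\|\mathcal B$.

For $\varepsilon>0$, let $\gamma_\varepsilon(z)=(\varepsilon e^{\mathrm iz_1/\varepsilon},\varepsilon e^{\mathrm iz_2/\varepsilon})$, and let $\gamma_0=0$. These mappings are smooth and 1-Lipschitz, and
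$$\|\gamma_\varepsilon(z)\|=\sqrt2\,\varepsilon,\qquad\Phi_0(\gamma_\varepsilon(z))=\varepsilon K(z/\varepsilon)\quad(\varepsilon>0).\tag{18}$$
A scenario $\xi$ consists of a sign $\sigma=\pm1$ and triples $(\varepsilon_j,B_j,w_j)\in[0,\infty)\times\mathbb R^{2\times n}\times\mathbb R^2$, $1\le j\le b$, subject to
$$2\sum_j\varepsilon_j^2\le1,\qquad\sum_j\|w_j\|^2\le2,\qquad\sum_j\|B_jx\|^2\le\ell^2\|x\|^2\quad\text{for all }x.$$
Let $\Xi$ be this compact set, and define the jointly continuous mapping
$$F(x,\xi)=-\sigma\bigl(\gamma_{\varepsilon_j}(B_jx+w_j)\bigr)_{j=1}^b.$$
Let $P$ be any measure with support $\Xi$ that is invariant under $\sigma\mapsto-\sigma$. Then $\mathbb E_P[F]=0$ and $\Psi_P^{-1}=\Phi$, which proves (i).

From now on we use only scenarios with $\sigma=1$. By (18), each $x\in S(\delta_\xi)$ then satisfies
$$y_j\in\varepsilon_jK\bigl((B_jx+w_j)/\varepsilon_j\bigr)\qquad\text{whenever }\varepsilon_j>0.\tag{19}$$

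*Step 2: two-parameter families of scenarios.* Let $x(\cdot)$ be a rule as in (ii), with constant $L$. We shall choose successively numbers
$$0<\varepsilon_j\le\min\{1,\eta'\}/\sqrt{2b}$$
and linear mappings $O_j:\mathbb R^2\times\mathbb R^d\to\mathbb R^2$ of operator norm at most 1. The latter determine linear mappings
$$Z_1(p,x)=p,\qquad Z_{j+1}(p,x)=O_j\bigl(\tfrac12Z_j(p,x),\,\tau y_j\bigr).$$
Since $\|Z_{j+1}\|^2\le\frac14\|Z_j\|^2+\tau^2\|y_j\|^2$, at every stage we have
$$\sum_j\|Z_j(p,x)\|^2\le\tfrac43\bigl(\|p\|^2+\tau^2\|x\|^2\bigr).\tag{20}$$

For $p$ in the open unit disk, let $\xi_j(p)$ be the following scenario. For $k\le j$, its $k$th triple is given by $\varepsilon_k$ and $B_kx+w_k=Z_k(p,x)$. Its other triples are zero. By (20), this scenario belongs to $\Xi$, and its Dirac measure lies in $\mathcal P(\eta',\ell)$.

Put $s_j(p)=x(\delta_{\xi_j(p)})$, including $j=0$. By (18) and (20),
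$$\|s_j(p)-s_j(p')\|\le2L\|p-p'\|,\qquad\|s_j(p)-s_{j-1}(p)\|\le\sqrt2\,L\varepsilon_j.\tag{21}$$
Finally, put $f_j(p)=Z_j(p,s_{j-1}(p))$. This Lipschitz mapping is determined before $\varepsilon_j$ and $O_j$ are chosen.

We claim that the choices can be made so that, for $1\le j\le b+1$,
$$|\det\nabla f_j|\ge4^{j-1}\quad\text{at some Lebesgue point of }\nabla f_j.\tag{22}$$
This holds for $j=1$, since $f_1(p)=p$.

*Step 3: multiplying the Jacobian by four.* Assume (22) for some $j\le b$. Choose a small disk $\Omega$, with area $|\Omega|$, such that
$$\Bigl|\int_\Omega\det\nabla f_j\Bigr|>\tfrac12\,4^{j-1}|\Omega|.\tag{23}$$
For a trial value $\varepsilon_j=\varepsilon$, let $z(p)=Z_j(p,s_j(p))$ and let $y(p)$ be the $j$th block of $s_j(p)$. By (20) and (21), the Lipschitz constant of $z$ is bounded independently of $\varepsilon$, and $z\to f_j$ uniformly as $\varepsilon\to0$. Hence
$$\int_\Omega\det\nabla z\longrightarrow\int_\Omega\det\nabla f_j.\tag{24}$$

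By (19), $y/\varepsilon\in K(z/\varepsilon)$. The Lipschitz functions $\phi_r=\langle U_r(z/\varepsilon),y\rangle$ therefore satisfy $|\phi_r|\le\varepsilon$. Stokes' formula gives
$$\int_\Omega(d\phi_1\wedge dz_2-d\phi_2\wedge dz_1)=\int_{\partial\Omega}(\phi_1\,dz_2-\phi_2\,dz_1)\longrightarrow0.\tag{25}$$
With $U_r$ and its derivatives evaluated at $z/\varepsilon$, the integrand on the left equals
$$\bigl\langle\partial_1U_1+\partial_2U_2,\,y/\varepsilon\bigr\rangle\,dz_1\wedge dz_2+\langle U_1,dy\rangle\wedge dz_2-\langle U_2,dy\rangle\wedge dz_1.\tag{26}$$

Put $G=(z/2,\tau y)$. Let $\omega(p)$ be the maximum of $|\det(O\nabla G(p))|$ over linear $O:\mathbb R^{2+d}\to\mathbb R^2$ of operator norm at most 1. The choice $O(u,v)=u$ gives $|dz_1\wedge dz_2|\le4\omega$. The choices $O(u,v)=(\langle U_1,v\rangle,u_2)$ and $O(u,v)=(\langle U_2,v\rangle,u_1)$ bound each of the last two terms of (26) in absolute value by $2\omega/\tau$. From (16), (25), and (26), we conclude that
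$$\alpha\Bigl|\int_\Omega\det\nabla z\Bigr|\le\Bigl(4+\frac4\tau\Bigr)\int_\Omega\omega+o(1)\le\frac8\tau\int_\Omega\omega+o(1).$$
By (23) and (24), we can now fix $\varepsilon_j$ so small that
$$\frac1{|\Omega|}\int_\Omega\omega>\frac{\alpha\tau}{16}\,4^{j-1}\ge4^j.$$
Choose a Lebesgue point of $\nabla G$ at which $\omega\ge4^j$, and let $O_j$ attain the maximum there. Since $f_{j+1}=O_jG$, this proves (22) for $j+1$.

*Step 4: conclusion.* By (22), the Lipschitz constant of $f_{b+1}$ is at least $2^b$. By (20) and (21), it is at most
$$\sqrt{\tfrac43(1+4\tau^2L^2)}\le2+L.$$
Hence $L\ge2^b-2$. ∎

**Corollary 10.** *The bounds (4) hold with $c=10^{-24}$. In particular, for each fixed $\lambda\in(0,1)$,*
$$\Lambda(n,\lambda)=\exp\bigl(n^{1+o(1)}\bigr)\qquad(n\to\infty).$$
*The same bounds hold for the best Lipschitz constant of a selection of $T\mapsto\operatorname{Fix}T$ on $(\mathcal C_\lambda,\Delta)$.*

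*Proof.* In Theorem 9 we have $d\le10^{24}\lambda^{-6}$, and the lower bound in (4) is trivial for $n<d$. Theorems 7 and 9 therefore give (4). The last assertion follows from the same theorems and (7). ∎

*Remark 11.* If $\lambda\le1/(2\sqrt n)$, then $\operatorname{st}\circ T_Q$ is a $\frac12$-contraction. Its unique fixed point gives $\Lambda(n,\lambda)\le2\sqrt n$. On the other hand, (4) shows that $\Lambda(n,n^{-s})$ grows faster than every polynomial for each fixed $0<s<1/6$. The polynomial regime thus ends when $\lambda$ is still a negative power of $n$.

## 4. Application to Sample Average Approximation

For a sample $\xi^1,\dots,\xi^N$, let $P_N=N^{-1}\sum_i\delta_{\xi^i}$. An *exact SAA estimator* assigns a point $\hat x_N\in S(P_N)$ to every sample in $\Xi^N$. In the spirit of uniform stability in learning theory [15], call it *$L$-stable* if replacing any one observation $\xi$ by $\xi'$ moves $\hat x_N$ by at most
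$$\frac LN\,\sup_{x\in\mathcal X}\|F(x,\xi)-F(x,\xi')\|.\tag{27}$$

**Theorem 12.** (i) *Suppose that Assumption 4 holds and that $\delta_\xi\in\mathcal P(\eta,\ell)$ for all $\xi\in\Xi$. For each $\bar x\in S(P)$ and each $N$, there is an exact SAA estimator that is $\kappa\exp(C_\lambda n\log^2(n+1))$-stable and satisfies*
$$\|\hat x_N-\bar x\|\le C_\lambda\kappa\,\mathcal D(P_N,P).$$

(ii) *The SGE of Theorem 9 satisfies these hypotheses. For this equation and every $N$, each $L$-stable exact SAA estimator has $L\ge2^{\lfloor n/d\rfloor}-2$.*

*Proof.* (i) The set $\mathcal P(\eta,\ell)$ is convex, so it contains all empirical measures. Take $\hat x_N=x(P_N)$ from Theorem 7. Replacing $\xi$ by $\xi'$ moves $P_N$ by exactly $\mathcal D(\delta_\xi,\delta_{\xi'})/N$ in the pseudometric, which gives (27).

(ii) Define $x(\delta_\xi)=\hat x_N(\xi,\dots,\xi)\in S(\delta_\xi)$. Replacing the observations one at a time shows that this is a solution rule with constant $L$ on the Dirac measures. Apply Theorem 9. ∎

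## 5. Conclusion

Under Assumption 4, solution sets are Lipschitz stable with a constant independent of the dimension. For every fixed $\lambda\in(0,1)$, choosing one exact solution for each measure costs, in the worst case, a factor $\exp(n^{1+o(1)})$.

The exponents in the two bounds still differ by a factor of order $\log^2n$. The constant $c$ has not been optimized, so the lower bound is informative only in very high dimension. Theorem 12(ii) concerns all possible samples, and the corresponding question for typical samples is left open.

## References

[1] Y. Liu, W. Römisch, and H. Xu, "Quantitative stability analysis of stochastic generalized equations," *SIAM Journal on Optimization*, vol. 24, pp. 467–497, 2014.

[2] Q. Liu, J. Zhang, S. Lin, and L.-W. Zhang, "Stability analysis of stochastic generalized equation via Brouwer's fixed point theorem," research article, Hindawi, 2018.

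[3] S. B. Nadler Jr., "Multi-valued contraction mappings," *Pacific Journal of Mathematics*, vol. 30, pp. 475–488, 1969.

[4] T.-C. Lim, "On fixed point stability for set-valued contractive mappings with applications to generalized differential equations," *Journal of Mathematical Analysis and Applications*, vol. 110, pp. 436–441, 1985.

[5] B. Ricceri, "Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes," *Atti della Accademia Nazionale dei Lincei, Rendiconti*, vol. 81, pp. 283–286, 1987.

[6] L. Rybiński, "An application of the continuous selection theorem to the study of the fixed points of multivalued mappings," *Journal of Mathematical Analysis and Applications*, vol. 153, pp. 391–396, 1990.

[7] A. L. Dontchev, "A local selection theorem for metrically regular mappings," *Journal of Convex Analysis*, vol. 11, pp. 81–94, 2004.

[8] T. Roubal, "Anisotropic higher-order semiregularity of degenerate generalized equations," arXiv:2607.29114, 2026.

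[9] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, 1990.

[10] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Mathematical Journal*, vol. 36, pp. 113–134, 1989.

[11] B. Dacorogna, *Direct Methods in the Calculus of Variations*, 2nd edition, Springer, 2008.

[12] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geometric and Functional Analysis*, vol. 28, pp. 1641–1705, 2018.

[13] J.-P. Laumond, "Controllability of a multibody mobile robot," *IEEE Transactions on Robotics and Automation*, vol. 9, pp. 755–763, 1993.

[14] D. Burago and B. Kleiner, "Separated nets in Euclidean space and Jacobians of biLipschitz maps," *Geometric and Functional Analysis*, vol. 8, pp. 273–282, 1998.

[15] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, pp. 499–526, 2002.
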